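# On the number of tangency branches at a degenerate local minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a generic linear change of coordinates, the tangency variety of a real polynomial at an isolated critical point is a curve. At a nondegenerate minimizer in $\mathbb R^n$ this curve has $n$ branches, one for each principal axis. We ask how many branches there must be at a degenerate minimizer, and show that the answer is $\min\{n,3\}$. In particular, for every $n\ge3$ we construct a positive definite polynomial whose curve of tangency has only three branches for an open set of coordinate changes.

## 1. Introduction

Let $f\in\mathbb R[X_1,\dots,X_n]$ have an isolated real critical point at $\mathbf 0$, with $f(\mathbf 0)=0$. For a positive definite matrix $P$, put $Q(X)=X^TPX$ and
$$\Gamma(f,P)=\{X\in\mathbb R^n\mid \nabla f(X)\in\mathbb R\,PX\}.$$
This *tangency variety* collects the critical points of $f$ on the ellipsoids $Q=\rho^2$. Choosing $P$ amounts to choosing a linear change of coordinates. Guo and Phạm [5] proved that $\Gamma(f,P)$ is a curve near $\mathbf 0$ for generic $P$, and they determine the type of $\mathbf 0$ from the signs of $f$ on this curve. Let $b(f,P)$ be its number of real branches at $\mathbf 0$. Their algorithm inspects $2b(f,P)$ points on a small sphere.

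Suppose that $\mathbf 0$ is a local minimizer. If it is nondegenerate and $P$ is generic, there is one branch tangent to each eigenline of $P^{-1}\nabla^2f(\mathbf 0)$, so $b(f,P)=n$. This leads to the question:

> *How many branches must the curve of tangency have at a degenerate minimizer, when $P$ is generic?*

The growth of $f$ along the branches was studied in [2, 9], and a formula for the number of half-branches of a given curve is proved in [8]. Arjevani [1] counts the arcs of tangency of a generic function, finding $2n$ in the absence of symmetry. For an arbitrary function, each ellipsoid carries a minimum and a maximum, which guarantees one branch; compare the Böhme–Marino theorem [4, 6]. For even $f$, the Lusternik–Schnirelmann theorem [10] gives $b(f,P)\ge n$. We know of no earlier bound that uses minimality.

There are two reasons to expect the answer $n$.

1. Positivity forces $f(\gamma(t))\sim f(\gamma(-t))$ along every analytic arc through $\mathbf 0$. So $f$ resembles an even function to leading order.
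2. Smaller odd terms are overwhelmed by a change of $P$. For example, $|X|^2(1+X_1)$ has one branch for $P=I$, but $n$ branches for generic $P$.

Nevertheless, the answer is $\min\{n,3\}$. We prove that $b(f,P)\ge\min\{n,3\}$ for all $P$ in an open dense set (Theorem 3.2). We then construct, for every $n\ge3$, a minimizer with $b(f,P)=3$ on a nonempty open set of matrices (Theorem 5.5). No genericity assumption on $P$ can exclude these examples.

The idea is to arrange the critical points of $f$ in spheres, and to shrink each sphere towards a single ray from the origin. On so small a sphere a generic quadratic form is nearly linear. It therefore leaves only two critical points, whatever the dimension of the sphere.

Section 2 contains preliminaries, and Section 3 proves the lower bound. Section 4 gives a criterion for counting branches that is stable under changes of $P$. The examples are built in Section 5, and Section 6 concludes.

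## 2. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal S_{++}$ for the cone of positive definite matrices. We use the following standard facts [3, 7].

* *Curve selection lemma.* A point in the closure of a semi-algebraic set can be reached by an analytic arc within the set.
* A positive semi-algebraic function of $\rho$ is asymptotic to $C\rho^\alpha$ as $\rho\to0^+$, with $C>0$ and $\alpha\in\mathbb Q$.
* A real algebraic set of local dimension one at $\mathbf 0$ is, near $\mathbf 0$, a finite union of *branches* meeting only at $\mathbf 0$. Each is the image of an injective analytic map $\gamma:(-\varepsilon,\varepsilon)\to\mathbb R^n$, and consists of two *half-branches* [7, Lemma 3.3].

We set $b(f,P)=\infty$ if the local dimension of $\Gamma(f,P)$ exceeds one.

Let $\mathbf 0$ be a strict local minimizer, and put $S_\rho=\{Q=\rho^2\}$. Then
$$m(\rho):=\min_{S_\rho}f\sim C\rho^\alpha ,$$
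where the Łojasiewicz exponent $\alpha$ does not depend on $P$. Near $\mathbf 0$, a nonzero point lies in $\Gamma(f,P)$ exactly when
$$d\log f=\lambda\, d\log Q\quad\text{for some }\lambda\in\mathbb R.\tag{2.1}$$

**Lemma 2.1.** *At all nonzero points of $\Gamma(f,P)$ close enough to $\mathbf 0$, we have $0<\lambda<\alpha$.*

*Proof.* Along an analytic arc in $\Gamma(f,P)$ tending to $\mathbf 0$, we have $f\sim C'\rho^\beta$ with $0<\beta\le\alpha$. Hence $\lambda\to\beta/2$. The curve selection lemma gives the claim. ∎

In particular, a strict local minimizer is an isolated real critical point.

## 3. A lower bound for the number of branches

The first lemma is a classical consequence of convexity.

**Lemma 3.1.** *Let $\mathcal K\subset\mathbb R^n$ be nonempty, closed and semi-algebraic. For $P$ in an open dense semi-algebraic subset of $\mathcal S_{++}$, the minimizer of $Q$ on $\mathcal K$ is unique up to sign. If $\mathcal K$ is compact, the same holds for the maximizer.*

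*Proof.* The optimal value is a concave, respectively convex, function of $P$. It is therefore differentiable almost everywhere. Where it is differentiable, its gradient equals $XX^T$ for every optimal $X$. So the set of $P$ where uniqueness fails has measure zero. Being semi-algebraic, it is nowhere dense. ∎

**Theorem 3.2.** *If $\mathbf 0$ is a strict local minimizer of $f$, then $b(f,P)\ge\min\{n,3\}$ for all $P$ in an open dense semi-algebraic subset of $\mathcal S_{++}$.*

*Proof.* We may assume $n\ge2$ and $b(f,P)<\infty$. Let $f_d\ge0$ be the initial form of $f$. Let $\mathcal K$ be the set of limit points of $X/f(X)^{1/\alpha}$ as $X\to\mathbf 0$. It is compact, semi-algebraic and independent of $P$.

Apply Lemma 3.1 to the minimum of $Q$ on $\{f_d=1\}$ and to its maximum on $\mathcal K$. We obtain $X_+,X_-\in S_1$ such that:

(a) $f_d$ attains its maximum on $S_1$ only at $\pm X_+$;

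(b) if $X_j\in S_{\rho_j}$, $\rho_j\to0$ and $f(X_j)/m(\rho_j)\to1$, then $X_j/\rho_j$ accumulates only at $\pm X_-$.

For (b), note that $Q(X_j/f(X_j)^{1/\alpha})\to C^{-2/\alpha}=\max_{\mathcal K}Q$.

Let $M(\rho)=\max_{S_\rho}f$. Let $\ell(\rho)$ be the supremum of $\min_\gamma f$ over all paths $\gamma$ in $S_\rho$ from $\rho X_+$ to $-\rho X_+$. We have $f(\pm\rho X_+)\sim M(\rho)$, and every such path crosses the hyperplane $X_+^\perp$. By (a), there is $\delta>0$ with
$$m(\rho)\le\ell(\rho)\le(1-\delta)M(\rho)$$
for small $\rho$. The mountain pass theorem shows that $\ell(\rho)$ is a critical value of $f|_{S_\rho}$. Also $X_-\ne\pm X_+$, since otherwise (b) would give $m\sim M$.

If $n\ge3$, choose a path in $S_1$ from $X_+$ to $-X_+$ that avoids $\pm X_-$. Applying (b) to its dilates gives $\ell(\rho)\ge(1+\delta')m(\rho)$ for some $\delta'>0$ and all small $\rho$.

On a branch $\gamma$, both $f\circ\gamma$ and $Q\circ\gamma$ are analytic and positive for $t\neq0$. Hence $f$ has the same leading term in $\rho$ on the two half-branches. Critical values whose ratio stays away from $1$ must therefore come from different branches. This gives two branches when $n=2$, and three when $n\ge3$. ∎

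**Corollary 3.3.** *Let $\mathbf 0$ be an isolated real critical point of $f$. If $b(f,P)<\min\{n,3\}$ on a nonempty open set of matrices $P$, then $\mathbf 0$ is a saddle point.*

For example, $X_1|X|^2$ has one branch for all $P$ near $I$.

## 4. A criterion for counting branches

Write $X=(v,z)\in\mathbb R^{n-1}\times\mathbb R$, and put $r=|v|$ and $\tau=\sqrt r$. We shall obtain $f$ from a function $F\in\mathbb R[v,\xi,r^{-2}]$ that is positive for $v\ne0$. The variable $\xi$ will be a magnification of $z$.

From now on, a *sequence* is a sequence of points $(v,\xi)$ with $0<r\to0$. We suppress its index and pass to subsequences freely. A *vector* along it is a choice of tangent vector $V$ at each point, acting on functions by differentiation.

**Definition 4.1.** A vector $V$ is *admissible* if
$$Vr=0,\qquad Vv=O(r),\qquad V\xi=O(1+|\xi|).$$
It is an *ascent* for a positive function $H$ if $\liminf V\log H>0$. A sequence is *flat* for $H$ if $V\log H\to0$ for every admissible $V$.

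Fix a unit vector $e\in\mathbb R^{n-1}$ and a nonzero subspace $L\subset e^\perp$. The symbol $\mathcal O(\tau^i)$ denotes $\tau^i$ times a function that is analytic up to and including $\tau=0$.

**Definition 4.2.** Below, $\tau>0$ is small, $\eta$ ranges over a small closed ball about $0$, and $\Psi(\eta)$ is analytic. The only critical point of $\Psi$ in the ball is $0$, and it is nondegenerate.

(a) A *polar chart* is a neighborhood of $v/r=e,\ \xi=0$, or of $v/r=-e,\ \xi=0$, on which
$$\log F=\gamma\log\tau+\Psi(\eta)+\mathcal O(\tau).$$
Here $\gamma$ is an integer, and $\eta$ consists of $\xi$ and the projection of $v/r$ to $e^\perp$.

(b) A *cusp chart* is a region with analytic coordinates $(\tau,\omega,\eta)$, where $\omega$ runs over the unit sphere of $L$, on which
$$\log F=\gamma\log\tau+\Psi(\eta)+\mathcal O(\tau^4),\qquad v/r=e+\tau^3\chi(\eta)\,\omega+\mathcal O(\tau^4),\qquad \xi=\mathcal O(\tau^{-4}).$$
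Here $\gamma$ is an integer and $\chi>0$ is analytic.

**Condition 4.3.** There are an integer $p\ge3$ and disjoint charts, $i_1$ polar and $i_2$ cusp, such that:

(i) along every sequence with $r^{1-p}\le|\xi|\le r^{-1-p}$, the functions $F$ and $|\xi|$ have a common admissible ascent;

(ii) every sequence with $|\xi|\le r^{1-p}$ that is flat for $F$ has a subsequence in one of the charts with $\eta\to0$.

**Theorem 4.4.** *Assume Condition 4.3. For every sufficiently large integer $k$,*
$$f(v,z)=z^{2k}+r^{2kp}F(v,z/r^{2p})$$
*is a polynomial that vanishes at $\mathbf 0$ and is positive elsewhere. If $P$ is close to $I$ and $Pe\not\perp L$, then $\Gamma(f,P)$ has exactly $2+i_1+2i_2$ half-branches at $\mathbf 0$.*

*Proof.* For large $k$, the second summand is a polynomial of order greater than $2k$ that vanishes on $v=0$. This proves the first assertion and shows that $z^{2k}$ is the initial form of $f$. With $z=r^{2p}\xi$, we have
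$$f=r^{2kp}\bigl(F+(r^p\xi)^{2k}\bigr).$$

*Step 1: flat sequences.* If $|\xi|\ge r^{-1-p}$, then $F$ and $\xi\partial_\xi F$ are bounded by a fixed power of $|\xi|$, while $r^p|\xi|\ge|\xi|^{1/(p+1)}$. So $\xi\partial_\xi$ is an ascent for $f$ when $k$ is large. In the middle range, (i) supplies an ascent.

If $|\xi|\le r^{1-p}$, then $F\ge r^{C}$ for a fixed $C$, by semi-algebraicity. The term $(r^p\xi)^{2k}$ and its admissible derivatives are $O(r^{2k})$, hence negligible, and (ii) applies.

Consequently there is $\delta_0>0$ such that, for small $r$, every point outside the charts has a tangent vector with
$$Vr=0,\qquad |Vv|\le r,\qquad |V\xi|\le1+|\xi|,\qquad V\log f\ge\delta_0 .$$

*Step 2: localization.* In the cone $|z|\le\delta r$, such a vector satisfies
$$V\log Q=O(\delta^2+\|P-I\|)+o(1).$$
Choose $\delta$ and $\|P-I\|$ small compared with $\delta_0/\alpha$. By Lemma 2.1, all solutions of (2.1) in this cone near $\mathbf 0$ lie in the charts.

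*Step 3: the cone $|z|\ge\delta r$ and the polar charts.* With $\rho=|X|$, in this cone we have
$$\log f=2k\log\rho+2k\log|z/\rho|+\mathcal O(\rho).$$
The radial component of (2.1) gives $\lambda=k+\mathcal O(\rho)$. At $\rho=0$ and $P=I$, the other components say that $X/\rho$ is a critical point of $\log|z/\rho|$ on the unit sphere. There are two such points, both nondegenerate. Compactness and the implicit function theorem give exactly two half-branches for $P$ near $I$. The same argument, applied to $\Psi$, gives one half-branch in each polar chart.

*Step 4: the cusp charts.* Here $z/r=\mathcal O(\tau^4)$, so
$$\log Q=4\log\tau+\log Q(e)+2\tau^3\chi(\eta)\frac{\langle Pe,\omega\rangle}{Q(e)}+\mathcal O(\tau^4).$$
The $\tau$-component of (2.1) gives $\lambda=\lambda_0+\mathcal O(\tau)$ with $\lambda_0>0$. After the $\omega$-component is divided by $\tau^3$ and a unit, the remaining equations are
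$$d_\eta\Psi=\mathcal O(\tau),\qquad d_\omega\langle Pe,\omega\rangle=\mathcal O(\tau).$$
A nonzero linear function on a sphere has exactly two critical points, both nondegenerate. So each cusp chart contains exactly two half-branches. ∎

## 5. Minimizers with three branches

### 5.1. Two auxiliary functions

Let $N\ge1$. For a unit vector $\theta=(\theta_1,\theta_2)\in\mathbb R^N\times\mathbb R^N$ and $h\in\mathbb R$, put
$$a=2\theta_1\cdot\theta_2+h|\theta_1|^2,\qquad b=a-h,\qquad D=1-ab .$$
Then $a=\theta^TH\theta$ for a symmetric matrix $H$ with $H^2=hH+I$. Hence the gradient of $a$ on the sphere satisfies
$$|\nabla_\theta a|^2=4(ha+1-a^2)=4D,\tag{5.1}$$
and in particular $D\ge0$. Given parameters $c\ge1$, $|\mu|\le1$ and $\kappa\ge0$, define
$$E=c^2-ab,\qquad w=aE,\qquad G=aE^2-b+\mu a+\kappa^2a^3,\qquad\sigma=1-2ac+2aw .$$
Expansion gives
$$aG=w^2+D-1+\mu a^2+\kappa^2a^4,\tag{5.2}$$
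$$4a^3G=\sigma(\sigma+4ac)-1+4\mu a^4+4\kappa^2a^6.\tag{5.3}$$

To picture these functions, take $\mu=\kappa=0$ and $c$ slightly above $1$. The hypersurface $G=0$ has two long fingers, whose tips are $(N-1)$-spheres at $a=\pm1/(c^2-1)$. On it, $\sigma=(c-w)/(c+w)$ is positive and is critical only at the tips.

Where $a\ne0$, put $\omega=\theta_1/|\theta_1|$ and $\zeta=(a\theta_2-\theta_1)/|\theta_1|$. The identity $a|\theta_2|^2+b|\theta_1|^2=2\theta_1\cdot\theta_2$ gives
$$D=|\zeta|^2,\qquad \theta_2/|\theta_1|=(\omega+\zeta)/a,\qquad h=a-(1-D)/a.\tag{5.4}$$
Thus $(\omega,\zeta,a)$ are coordinates on $\{a\neq0\}$. In them, let
$$Y_1=a\partial_a,\qquad Y_2=\tfrac12\zeta\cdot\partial_\zeta,\qquad Y=Y_1+3Y_2 .$$
On functions of $(a,D)$, the field $Y_2$ acts as $D\partial_D$. We find
$$a\,YG=S+\mu a^2,\qquad\text{where } S=1+2D+w^2+6a^2DE+3\kappa^2a^4.\tag{5.5}$$

Call a vector in the variables $(\theta,h)$ *bounded* if $V\theta=O(1)$ and $Vh=O(1+|h|)$. For such $V$, both $\sigma$ and $V\sigma$ are $O(1+h^4)$.

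Every sequence has a subsequence in one of three *zones*:

* (I) $h$ is bounded and $a\to0$;
* (II) $1/a$ and $D$ are bounded;
* (III) $|h||\theta_2|\to\infty$.

Indeed, if $|h|\to\infty$ and $\theta_2=O(1/h)$, then $a\sim h$ and $b=O(1/h)$, which is zone II.

**Lemma 5.1.** *Suppose that $c\to1$ and $\kappa\to0$.*

(a) *In zone I, $G$ is bounded and $\sigma\to1$. Any bounded values of $VG$ and $V\sigma$ are attained by a bounded vector $V$.*

(b) *In zone II, the vectors $Y_1$ and $Y_2$ are bounded, and $h=a+O(1)$.*

(c) *In zone III, $|G|\ge1/|h|$. If $Vh\sim Kh$ and $|V\theta_i|\le C|\theta_i|$ for $i=1,2$, where $K>2C$, then $V\log|G|\ge K-2C-o(1)$.*

*Proof.* (a) Here $D\to1$. By (5.1), any bounded values of $Va$ and $Vb$ are attained by a bounded vector. Moreover, $\partial_aG$ is bounded, $\partial_bG\to-1$, $\partial_a\sigma\to-2$ and $\partial_b\sigma\to0$.

(b) This follows from (5.4).

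(c) Put $A=h|\theta_1|^2$, $B=h|\theta_2|^2$ and $\pi=2\theta_1\cdot\theta_2$, so that $a=A+\pi$ and $b=-B+\pi$. Both $\pi$ and $V\pi$ are $O(|\theta_1||\theta_2|)=o(B)$.

If $|h||\theta_1|\to\infty$, they are also $o(A)$, and $AB\to\infty$. If $|h||\theta_1|$ is bounded, then $B\sim h$, while $A$, $\pi$ and their derivatives are $O(1/h)$. In both cases $G-G_0$ and $V(G-G_0)$ are $o(G_0)$, where
$$G_0=A^3B^2+B+\kappa^2A^3 .$$
All nonzero terms of $G_0$ have the sign of $h$. The logarithmic derivatives of $A$ and $B$ are at least $K-2C-o(1)$, and $|hB|\to\infty$. Both claims follow. ∎

### 5.2. Odd dimensions

Let $n=2N+1$ and $v=(x,\bar y)\in\mathbb R^N\times\mathbb R^N$. Fix a unit vector $e_1\in\mathbb R^N$, and take $e=(0,e_1)$ and $L=\mathbb R^N\times\{0\}$. With $K=301$, put
$$s=\xi^2|x|^2,\qquad y=\bar y-se_1,\qquad u=(x,y),\qquad\theta=u/|u|,\qquad h=\xi+\xi^K .$$
The shear by $s$ is what moves the tips towards the ray through $e$. Take $c=1+r^{2K}$, $\mu=\kappa=0$ and $\epsilon=r^{40K}$, and define
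$$\Phi=G^2+\epsilon^2\sigma^2,\qquad R=|u|^2(1+\xi^4|x|^2),\qquad F=R^{10}\Phi .$$
Since $|u|^{10}G$ and $|u|^{10}\sigma$ are polynomials, so is $F$. By (5.3), it is positive for $v\ne0$.

**Proposition 5.2.** *This $F$ satisfies Condition 4.3 with $p=4$, $i_1=0$ and $i_2=2$.*

*Proof.* Throughout, $|\xi|\le r^{-5}$, so $h=O(r^{-5K})$. Let $W=u\cdot\partial_u$ at fixed $\xi$. Where $|y|\le r/4$, we have $s\le5r/4$, $Wv=O(r)$ and
$$\tfrac12Wr^2=|x|^2+2|\bar y|^2-\bar y\cdot y\ge\tfrac34r^2.\tag{5.6}$$

*Step 1: zone III.* There is an admissible $V$ with
$$V\xi=\xi,\qquad|Vx|\le10|x|,\qquad|Vy|\le10|y|.$$
If $|y|\ge r/4$, take $\xi\partial_\xi$ at fixed $v$, and use $s\le|y|+r\le5|y|$. Otherwise take $\xi\partial_\xi$ at fixed $u$, and subtract $\vartheta W$ to make $Vr=0$. By (5.6), $|\vartheta|\le10/3$.

It follows that $|V\theta_i|\le20|\theta_i|$ and $V\log R\ge-40$. The term $\epsilon^2\sigma^2$ and its derivative are $O(\epsilon^2h^8)=o(G^2)$. Lemma 5.1(c) gives
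$$V\log F\ge2(K-40)-400-o(1).$$
So $V$ is an ascent for both $F$ and $|\xi|$.

*Step 2: lifting vectors.* If $h$ is bounded, then $s=O(r^2)$. Every bounded vector then lifts to an admissible vector with $V\log R\to0$.

The same holds for $Y_1$ and $Y_2$ in zone II when $|h|\to\infty$. Indeed, let them act at fixed $x$. By (5.4), $y$ and $Y_iy$ are $O(|x|/a)$, and $Y_i\xi=O(\xi)$. Hence $Y_iv=O(r)$, and subtracting a bounded multiple of $W$ makes $Y_i$ admissible. Finally,
$$R-r^2=s^2|y|^2/|x|^2-2s\,y\cdot e_1\tag{5.7}$$
is $O(r^2/a)$, as is its derivative along the lift.

Flatness can therefore be tested on $\Phi$ with these vectors. In zone I, Lemma 5.1(a) gives a vector with $VG=G$ and $V\sigma=\sigma$, which is an ascent.

*Step 3: zone II.* Put $g=aG$. By (5.2) and (5.5),
$$a\,YG\ge\max\{1,|g|\}.$$
Also $\sigma$ and $Y_i\sigma$ are $O(a^2)$.

If $|\xi|\ge r^{-3}$, then $|w|\ge|a|r^{2K}\to\infty$, so $g\to+\infty$. Then $Y$ is an ascent for $\Phi$ and $|\xi|$. With Step 1, this proves (i).

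Now let the sequence be flat. From $Y\Phi=o(\Phi)$ we get $G\,YG=O(\epsilon^2a^4)$, and hence
$$g=O(\epsilon^2a^6)=O(r^{50K}).$$
By (5.3), $1/\sigma=O(a^2)$, so $G=o(\epsilon\sigma)$. By (5.2), $w^2=1-D+g$ is bounded. It is also bounded away from zero, because $|w|\ge|a|D$.

The bounded vector
$$Z=Y_2-\vartheta Y_1,\qquad\vartheta=\frac DE+\frac D{2w^2},$$
satisfies $Zg=0$. Differentiating (5.3) gives
$$Z\log\Phi=2Z\log|\sigma|+o(1)=\frac{4ac\,\vartheta}{1+2aw}+o(1).$$
Flatness forces $\vartheta\to0$. Since $E=c^2-1+D$, we conclude that
$$\zeta=o(r^K),\qquad g=o(\epsilon),\qquad w\to\pm1.\tag{5.8}$$

*Step 4: the two cusp charts.* Define $\eta=(\eta',\eta_0)$ as follows. Put $\zeta=r^K\eta'$. Put $g=\epsilon\eta_0$ near $w=1$, and $g=\epsilon\eta_0/E^2$ near $w=-1$. With $q=2+|\eta'|^2$, we have
$$E=r^{2K}(q+r^{2K}),\qquad w=\pm\sqrt{1-|\zeta|^2+g},\qquad a=w/E .$$
Write $\doteq$ for equality up to a factor $1+\mathcal O(\tau^4)$. Solve $h=\xi+\xi^K$ for $\xi$, and then $r^2=|x|^2+|y+se_1|^2$ for $|x|$. The second solution is unique by (5.6). The implicit function theorem gives
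$$\xi\doteq\pm\tau^{-4}q^{-1/K},\qquad|x|\doteq\tau^5q^{1/K}.$$
Thus $(\tau,\omega,\eta)$ are coordinates, and $v/r=e+\tau^3q^{1/K}\omega+\mathcal O(\tau^4)$.

From $ab=w^2-g$ we get
$$E\sigma=(c-w)^2+g,\qquad(c-w)(c+w)=E-g.$$
Hence $\sigma\doteq(E/4)^{\pm1}$ and $G\doteq\pm\epsilon\eta_0E^{\pm1}$. By (5.7), $R\doteq r^2$. So $\log F$ has the required form, with
$$\Psi=\pm2\log q+\log\bigl(\eta_0^2+16^{\mp1}\bigr).$$
This has a nondegenerate critical point at $0$. By (5.8), every flat sequence has a subsequence in one of these charts with $\eta\to0$. ∎

### 5.3. Even dimensions

In even dimensions we shrink a whole $(2N-1)$-sphere. The parameter $\mu$ now varies with $\xi$, and this variation removes the other critical points on $G=0$.

Let $n=2N+2$ and $v=(u,t)\in\mathbb R^{2N}\times\mathbb R$. Take $e=(0,1)$ and $L=\mathbb R^{2N}\times\{0\}$. Put
$$s=\xi^2|u|^2,\qquad t'=t-s,\qquad\theta=u/|u|,\qquad h=r^{-8}(1+\xi^2)^6t',\qquad\nu=1-r^2\xi .$$
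Take $c=1$, $\kappa=r^2$, $\mu=(1-\nu^2)/(1+\nu^2)$ and $\epsilon=r^{120}$. Define
$$\phi=\sigma^2+r^{10}a^2,\qquad\Phi=(1+\nu^2)^2G^2+\epsilon\nu^4\phi+\epsilon^2\nu^2+\epsilon^4,$$
$$R=|u|^2+s^2,\qquad F=R^{10}\Phi+(r^4h)^{2l},$$
where $l$ is a large integer. The term $R^{10}\Phi$ is a polynomial in $u,\xi,h,r^2$. So $F\in\mathbb R[v,\xi,r^{-2}]$, and $F>0$ for $v\neq0$.

For the next lemma, regard $\mu\in[-1,1]$ as an independent variable, and put $\bar\mu=|\mu|+\kappa$. Call a vector in $(\theta,h,\mu)$ *slow* if its $(\theta,h)$-part is bounded, $V\mu\le0$, and $V\mu=O(\bar\mu)$.

**Lemma 5.3.**

(a) *If $|h|\ge r^{-3}$, then $|G|\ge1/|h|$, and $|G|$ and $|h|$ have a common bounded ascent.*

(b) *If $G\ne0$, then $|G|$ has a slow ascent, with $V\mu=0$ unless $\mu<0$.*

*Suppose now that $|h|\le r^{-3}$ and $|G|\le r^{30}$.*

(c) *We have $a=O(r^{-2})$. For every $\delta=O(r^{28})$, there is a bounded vector $V_\delta$ with $V_\delta G=\delta$ and $V_\delta\log\phi\to0$.*

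(d) *The function $\phi$ has a slow ascent with $VG=0$.*

*Proof.* In zones I and III, the claims follow from Lemma 5.1, using $h\partial_h$ in zone III. So consider zone II. Since $E=D$, equations (5.2) and (5.5) give
$$-S\le aG-\mu a^2\le S/2.\tag{5.9}$$

(a) Here $\kappa^2a^2\to\infty$. Hence $aG\to+\infty$ and $aYG\ge aG$. Take $V=Y$.

(b) If $\mu a^2/S$ stays away from $-1$, then $|aYG|$ is at least a constant multiple of $S+|\mu|a^2\ge|aG|$. Take $V=\pm Y$. If $\mu a^2/S\to-1$, then $\mu<0$, and $aG<0$ by (5.9). Take $V=\mu\partial_\mu$, for which $V\log|G|\ge\frac12-o(1)$.

(c) We have $a^3G\to0$, so (5.2) gives $\mu a^2+\kappa^2a^4\le2$. Treating $\kappa a^2\le1$ and $\kappa a^2\ge1$ separately, we obtain
$$\kappa^2a^2\le2\bar\mu.\tag{5.10}$$
In particular $a=O(r^{-2})$. By (5.9), $aYG\ge S/2+aG\ge\frac13$. Take $V_\delta=(\delta/YG)Y$. Since $Y\phi=O(a^4)$ and $\phi\ge r^{10}a^2$, we get $V_\delta\log\phi=O(\delta r^{-16})$.

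(d) By (c), it suffices to find a slow ascent with $VG=O(G)$. There are three cases.

*Case 1: $w\to0$.* Then $D\to0$ and $\mu a^2+\kappa^2a^4\to1$. Hence $\liminf|a|\ge1$ and $a^{-2}=O(\bar\mu)$. Extend $Y_1$ so that $aG$ stays fixed, by setting
$$V\mu=-2(1-D+aG)/a^2-2\kappa^2a^2 .$$
This vector is slow by (5.10). It has $V\log|a|=1$ and
$$V\log|\sigma|=\frac{1-2w}{1-w-1/(2a)}\ge\frac23-o(1).$$

In the other two cases, $w$ is bounded away from zero. Since $Y_2\sigma=2aw$, we may use $(a,\sigma)$ in place of $(a,D)$. Both $\sigma$ and $Y_1\sigma$ are $O(aw)$, so the vectors $a\partial_a$ and $\sigma\partial_\sigma$ in these new coordinates are bounded. We keep $\hat G=4a^3G$ fixed, using (5.3). Note that $\hat G\to0$ and $\sigma+2a\ge1$.

*Case 2: $\lim|a|\sigma\le0$.* Then $a\ge\frac12-o(1)$ and $\sigma(\sigma+4a)\le o(1)$. By (5.3),
$$\mu+\kappa^2a^2\ge\frac{1-o(1)}{4a^4}.$$
Take $Va=a$ and $V\sigma=\sigma$. Then $V\log\phi=2$, and
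$$V\mu=-2(\mu+\kappa^2a^2)-\frac{1+\hat G}{2a^4}-2\kappa^2a^2$$
is negative and $O(\bar\mu)$.

*Case 3: $\lim|a|\sigma>0$.* Then $r^{10}a^2=o(\sigma^2)$. It suffices to have $V\sigma=\sigma$ and $Va=\vartheta a$ with $\vartheta$ bounded. Put $J=\sigma(\sigma+2a)>0$. The condition $V\hat G=0$ reads
$$2J+\vartheta\,(4a\sigma+16\mu a^4+24\kappa^2a^6)+4a^4V\mu=0 .$$
If $J=O(\bar\mu a^4)$, take $\vartheta=0$. Otherwise $\bar\mu a^4=o(J)$. Then (5.3) and (5.10) give $\sigma(\sigma+4a)=1+o(1)+o(J)$, which forces $\sigma=O(a)$. So $J=O(a\sigma)$, and the coefficient of $\vartheta$ is asymptotic to $4a\sigma$. Take $V\mu=0$. ∎

**Proposition 5.4.** *For large $l$, this $F$ satisfies Condition 4.3 with $p=40$, $i_1=2$ and $i_2=1$.*

*Proof.* Throughout, $|\xi|\le r^{-41}$.

*Step 1: lifting vectors.* Let $W=u\cdot\partial_u$ at fixed $\xi$ and $t'$. Where $|t'|\le r/4$, we have $s\le5r/4$ and
$$\tfrac12Wr^2=r^2+s^2-t'^2\ge\tfrac{15}{16}r^2 .$$
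Consider there a vector in $(\theta,h,\xi)$ with bounded $(\theta,h)$-part and $V\xi=O(1+|\xi|)$. Subtracting a bounded multiple of $W$ lifts it to an admissible vector. If $|h|\le r^{-5}$, then $t'$ and $Vt'$ are $O(r^3)$. Since $R=r^2-2tt'+t'^2$, we then have $R\sim r^2$ and $V\log R\to0$.

If $\nu\ne0$, a slow vector $V$ defines a vector in $(\theta,h,\xi)$, with
$$\beta:=V\log|\nu|=-\frac{(1+\nu^2)^2}{4\nu^2}V\mu\ge0 .$$
We claim that $\tilde V=V/(1+\beta)$ is admissible. This requires $\tilde V\nu=O(r^2+|1-\nu|)$. When $\nu\to1$, it follows from $V\mu=O(\bar\mu)$. Otherwise it follows from $|\tilde V\nu|\le|\nu|$.

*Step 2: $|h|\ge r^{-5}$.* Along admissible vectors with $Vh=O(h)$, the term $R^{10}\Phi$ and its derivative are bounded by a fixed power of $|h|$. For large $l$, they are negligible beside $(r^4h)^{2l}\ge|h|^{2l/5}$.

If $|t'|\le r/4$, then $h\partial_h+\xi\partial_\xi$ is an ascent. If $|t'|\ge r/4$ and $|\xi|\to\infty$, take $\xi\partial_\xi$ at fixed $v$. Since $s\le5|t'|$, it satisfies $2-o(1)\le V\log|h|\le22$. Both vectors have $V\xi=\xi$.

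If $|t'|\ge r/4$ and $\xi$ is bounded, then
$$\log F=\gamma\log\tau+2l\bigl(6\log(1+\xi^2)+\log|t/r|\bigr)+\mathcal O(\tau).$$
The middle term is critical only at $\xi=0$, $v/r=\pm e$, and these points are nondegenerate. They give the two polar charts.

*Step 3: $r^{-3}\le|h|\le r^{-5}$.* Whenever $|h|\le r^{-5}$, the last three terms of $\Phi$ and their derivatives along our lifts are $O((1+\nu^2)^2r^{80})$. So they are negligible if $|G|\ge r^{30}$. Lemma 5.3(a) therefore gives an ascent for $F$ with $V\xi=0$.

For $|h|\le r^{-3}$, we may ignore $(r^4h)^{2l}$. It and its derivatives along our lifts are $O(r^{2l})$, while $F\ge R^{10}\epsilon^4$.

*Step 4: proof of (i).* By Step 2, it remains to treat $|\xi|\ge r^{-39}$ with $|h|\le r^{-5}$. Let $\Xi=\xi\partial_\xi$ at fixed $(\theta,h)$. Then $\Xi\log|\nu|\to1$ and
$$\Xi G=O(a\nu^{-2})=O(ar^{74})=o\bigl(\sqrt{\epsilon\phi}\bigr).$$
Hence $\Xi\log\Phi\ge2-o(1)$. If $|h|\le r^{-3}$, then $\Xi$ is the required ascent. Otherwise add to it the vector from Step 3.

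*Step 5: flat sequences with $|h|\le r^{-3}$.* If $|G|\ge r^{30}$, take $V$ from Lemma 5.3(b). Either $V\mu=0$, and we keep $\xi$ fixed, or $|\nu|>1$ and $V\log(1+\nu^2)\ge\beta$. In both cases we obtain an admissible ascent for $(1+\nu^2)|G|$, hence for $F$.

If $|G|\le r^{30}$ and $|\nu|\ge r^{15}$, take $V$ from Lemma 5.3(d). Along $\tilde V+V_G$, each of the first two terms of $\Phi$ has derivative at least a positive constant times itself. The last two terms are negligible, because $1/\phi=O(r^{-10})$. So this vector is an ascent.

Finally, let $|G|\le r^{30}$ and $|\nu|\le r^{15}$. Then $\nu\partial_\nu G=O(r^{28})$. By Lemma 5.3(c), there is an admissible $V$ with $V\nu=\nu$, $VG=G$ and $V\log\phi\to0$. It satisfies $V\Phi\ge\Phi-\epsilon^4$. A flat sequence therefore has
$$G=o(\epsilon^2),\qquad\nu=o(\epsilon).\tag{5.11}$$
Since $\mu\to1$, equation (5.2) bounds $a$. We are in zone I or II, so $h$ is bounded too.

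*Step 6: the cusp chart.* At $\mu=1$ and $\kappa=0$, we have $G=aD^2+h$. Its derivative at fixed $\theta$ is
$$\partial_hG=1+|\theta_1|^2D^2+2a^2D|\theta_2|^2-2|\theta_1|^2D(1-D)\ge\tfrac12 .$$
So we can use the coordinates $\tau$, $\omega=\theta$, $\eta_1=G/\epsilon^2$ and $\eta_2=\nu/\epsilon$. In them,
$$h=\mathcal O(1),\qquad\xi=\tau^{-4}(1-\epsilon\eta_2),\qquad t'=\mathcal O(\tau^{64}).$$
The equation $r^2=|u|^2+(s+t')^2$ has the unique solution $|u|=\tau^5(1+\mathcal O(\tau^4))$. Hence $v/r=e+\tau^3\omega+\mathcal O(\tau^4)$. This is a cusp chart with
$$\Psi=\log(1+4\eta_1^2+\eta_2^2),$$
and (5.11) says that $\eta\to0$. ∎

### 5.4. Sharpness of the lower bound

**Theorem 5.5.** *For every $n\ge3$ there are a polynomial $f\in\mathbb R[X_1,\dots,X_n]$, vanishing at $\mathbf 0$ and positive elsewhere, and a nonempty open set $\mathcal U\subset\mathcal S_{++}$ such that*
$$b(f,P)=3\qquad\text{for all }P\in\mathcal U .$$
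*The degree of $f$ is bounded independently of $n$.*

*Proof.* Apply Theorem 4.4 with Proposition 5.2 if $n$ is odd, and with Proposition 5.4 if $n$ is even. In both cases $2+i_1+2i_2=6$.

The integers $l$ and $k$ depend only on the exponents in our formulas and on the constant $C$ in the bound $F\ge r^C$. The function $F$ depends on the vector variables only through the inner products of at most three vectors in $\mathbb R^N$. So a constant $C$ that works for $N=3$ works for every $N$. ∎

## 6. Conclusions

For a generic Euclidean structure, the curve of tangency at a strict local minimizer has at least $\min\{n,3\}$ branches. This number is attained on an open set of structures in every dimension, by quadratic forms for $n\le2$ and by Theorem 5.5 for $n\ge3$. Thus the lower bound $n$ suggested by the principal axis theorem extends to all degenerate minimizers exactly when $n\le3$, and the saddle point test of Corollary 3.3 cannot be improved.

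We have not tried to minimize the degrees of the examples, which are very large. We also do not know whether, for $n\ge4$, a single minimizer can have three branches for a dense set of matrices $P$.

## References

[1] Y. Arjevani, Symmetry & critical points, arXiv:2408.14445.

[2] A. Barone-Netto, Jet-detectable extrema, *Proc. Amer. Math. Soc.* 92 (1984).

[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] R. Böhme, Die Lösung der Verzweigungsgleichungen für nichtlineare Eigenwertprobleme, *Math. Z.* 127 (1972).

[5] F. Guo, T.-S. Phạm, On types of degenerate critical points of real polynomial functions, arXiv:1708.04075.

[6] A. Marino, La biforcazione nel caso variazionale, *Confer. Sem. Mat. Univ. Bari* 132 (1973).

[7] J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press, 1968.

[8] A. Nowel, Z. Szafraniec, On the number of branches of real curve singularities, arXiv:1006.4756.

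[9] T.-S. Phạm, Local minimizers of semi-algebraic functions from the viewpoint of tangencies, arXiv:1901.01698.

[10] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, American Mathematical Society, 1986.
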